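# The rate loss of efficient resource allocation in OFDMA multi-cell networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of subcarriers, transmission formats and powers in the downlink of a hexagonal OFDMA network, where total power is to be minimized under rate demands. We determine, up to doubly logarithmic factors, how much rate a polynomial-time algorithm has to give up. Suppose that fading is bounded, that users demand $r$ rate units on average, and that the SIR targets may be lowered by an arbitrarily small fixed fraction. We give an algorithm that uses at most the optimal power and loses $\sqrt r/(\log r)^{3/4-o(1)}$ units per user, whatever the numbers of cells, users and subcarriers. Losing less than a constant times $\sqrt r/(\log r)^{3/4}$ is NP-hard, even with one format and unlimited power. The same two bounds hold for the gap of the time-sharing relaxation.

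## 1 Introduction

A margin adaptive OFDMA system tries to deliver prescribed rates with as little power as possible, by giving users the subcarriers on which their channels are good [2]. Detti, Moretti and Abrardo [1] formulated the multi-cell version with discrete formats, called RRAP. They studied its complexity and proposed two network flow heuristics, which they evaluated by power and by *rate loss*, the part of the demand left unserved. Exact optimization is NP-hard already in one cell [1,3,4]. This leaves the question of what an efficient algorithm can guarantee on these two measures in a large network.

The usual approach is Lagrangian relaxation, which amounts to time-sharing each subcarrier. For a fixed set of users, the duality gap of spectrum management vanishes as the band is divided more finely [5,6]. Bounds of Shapley–Folkman type [7] grow with the number of constraints. For RRAP they give a loss per user proportional to the number of cells. For large networks with pure path loss, link selection and scheduling have been approximated within constant and doubly logarithmic factors [8,9]. Those results do not treat frequency-selective gains or total power.

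We show that, for average demand $r$, the best loss per user attainable in polynomial time at optimal power is
$$\frac{\sqrt r}{(\log r)^{3/4+o(1)}}.$$
Rounding the subcarriers independently gives $O(\sqrt r)$. One can do better by letting a subcarrier follow different plans in different regions, at the price of silencing cells along the borders. In the plane, the rate imbalance that a region can repair has the same order as its perimeter, so all length scales contribute. The exponent $3/4$ is the one found by Leighton and Shor for grid matching [10] and by Ding and Wirth for the random field Ising model [11]. Those results concern independent noise. Our main technical step obtains the same gain for the arbitrarily correlated rounding errors of a worst-case instance.

Section 2 states the model. Section 3 proves the lower bound. Section 4 gives the matching algorithm, and a second one under which every user loses $O(\sqrt{r\log r})$. Section 5 proves the rounding theorem behind the first algorithm, and Section 6 concludes.

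## 2 System model and problem definition

The network is any finite set of cells of the hexagonal lattice. In lattice coordinates the cells are points of $\mathbb Z^2$, and distance is comparable to the maximum norm $|x-y|$. There are $n$ users and $m$ subcarriers. User $i$ belongs to cell $b(i)$ and demands $r_i$ rate units. A format $q$, from a finite set $Q$ of positive integers, carries $q$ units and has target $SIR(q)>0$.

The noise power is normalized to 1. The gain from the base station of cell $y$ to user $i$ on subcarrier $j$ is $G_i^y(j)$. We assume path loss with exponent $\alpha>2$ and bounded, but otherwise arbitrary, fading:
$$F^{-1}\le G_i^y(j)\,(1+|b(i)-y|)^{\alpha}\le F. \tag{1}$$

In a *pattern* $Y$ on subcarrier $j$, each cell $x$ is either idle, with $p_x=0$, or *active*, serving one of its users $i$ with a format $q$ and power $p_x$. We write $v_i(Y)=q$ in that case, and $v_i(Y)=0$ if $i$ is not served. The pattern is *$\varepsilon$-feasible* if every active cell satisfies
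$$G_i^x(j)\,p_x\ \ge\ (1-\varepsilon)\,SIR(q)\Big(1+\sum_{y\ne x}G_i^y(j)\,p_y\Big). \tag{2}$$
It is *feasible* if this holds with $\varepsilon=0$.

An allocation consists of one pattern $Y_j$ for each subcarrier. Its *loss* is
$$\frac1n\sum_i\Big(r_i-\sum_j v_i(Y_j)\Big)^+ .$$
Divided by the average demand, this is the rate loss reported in [1]. RRAP asks for a feasible allocation with zero loss and minimum total power OPT.

We fix $\alpha$, $F$, $Q$, the targets and $\varepsilon\in(0,1/2]$. Implied constants depend only on these. The integer $r$ is always larger than a suitable constant.

### 2.1 The time-sharing relaxation

The relaxation chooses a probability distribution on the feasible patterns of each subcarrier. Every user $i$ must have expected rate at least $r_i$, and the expected power is minimized. Its value $\mathrm{OPT}^*\le\mathrm{OPT}$ is that of the Lagrangian dual with respect to the rate constraints.

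## 3 Problem complexity

**Theorem 1.** *Let $\alpha>2$, $Q=\{1\}$ and $SIR(1)=1$. There are $F$ and $c_0>0$ such that, for every large even $r$, it is NP-hard to distinguish the following two cases among instances with all demands equal to $r$:*

*(a) there is a feasible allocation with zero loss;*

*(b) every $\frac12$-feasible allocation, of any power, has loss at least $c_0\sqrt r/(\log r)^{3/4}$.*

*Moreover, there are instances of type (b) with $m=O(r)$ and $\mathrm{OPT}^*<\infty$.*

Put $T=r/2$ and $\Omega=\{1,\dots,T\}^2$. For a function $f$ on $\Omega$, extended by zero, let $\mathrm{TV}(f)$ be the sum of $|f(u)-f(u')|$ over the edges of $\mathbb Z^2$. We use two known results.

* **Set splitting** ([12]; [13, Lemma 3.2]). Let $E$ be a family of four-element sets of variables, each variable lying in at most three sets. An assignment of signs *splits* a set if its four signs sum to zero. For some $\gamma_0>0$, it is NP-hard to distinguish whether some assignment splits all sets or every assignment leaves at least $\gamma_0|E|$ of them unsplit.
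* **The Leighton–Shor bound** ([11, Proposition 2.2 and (11)]). Let $g(u)$, $u\in\Omega$, be independent standard Gaussians. Let $S$ be the maximum of $|\sum_{u\in A}g(u)|/\mathrm{TV}(1_A)$ over nonempty connected $A\subseteq\Omega$. Then $\Pr[S>C_1(\log T)^{3/4}+w]\le2e^{-w^2/2}$ for all $w>0$, where $C_1$ is absolute.

**Lemma 1.** *There are $h_1,\dots,h_T:\Omega\to\{\pm1\}$ and $\lambda=O((\log T)^{3/4})$ such that all $f_1,\dots,f_T:\Omega\to\{-4,\dots,4\}$ satisfy*
$$\sum_u\Big|\sum_t h_t(u)f_t(u)\Big|+2\lambda\sum_t \mathrm{TV}(f_t)\ \ge\ \frac12\sum_u\Big(\sum_t f_t(u)^2\Big)^{1/2}-1 .$$

*Proof.* Choose the signs independently and uniformly, and let $\lambda=\sqrt{\pi/2}\,(C_1+1)(\log T)^{3/4}$. Write $Z_u=\sum_th_t(u)f_t(u)$ and $\Phi=\lambda\sum_t\mathrm{TV}(f_t)$. Let $\xi_u$ be further independent signs. Symmetrization and the contraction principle with an offset [15] give
$$\mathbb E\sup_{(f_t)}\Big[\sum_u(\mathbb E|Z_u|-|Z_u|)-2\Phi\Big]\le2\,\mathbb E\sup_{(f_t)}\Big[\sum_u\xi_u|Z_u|-\Phi\Big]\le2\,\mathbb E\sup_{(f_t)}\Big[\sum_u\xi_uZ_u-\Phi\Big].$$
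The last supremum separates over $t$. Since $\operatorname{sign}g=\sqrt{\pi/2}\,\mathbb E[g\mid\operatorname{sign}g]$, Jensen's inequality bounds the right side by
$$2T\,\mathbb E\sup_f\big[\sqrt{\pi/2}\,\langle g,f\rangle-\lambda\,\mathrm{TV}(f)\big].$$

Decomposing $f$ into the components of its level sets gives $\langle g,f\rangle\le S\cdot\mathrm{TV}(f)$. So this supremum is zero outside an event of probability at most $2e^{-(\log T)^{3/2}/2}$, and it is always $O(\|g\|_1)$. By Cauchy–Schwarz the whole expression is $o(1)$. Finally, $\mathbb E|Z_u|\ge\frac12(\sum_tf_t(u)^2)^{1/2}$ by Khintchine's inequality. ∎

*Proof of Theorem 1.* We amplify the set splitting gap with a sign matrix, as Charikar, Newman and Nikolov did for discrepancy [14]. For fixed $r$, the signs of Lemma 1 are found by exhaustive search.

Duplicate every set, so that each variable $a$ lies in $d_a$ sets with $2\le d_a\le6$. Colour the sets greedily with 21 colours, so that intersecting sets get different colours.

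*The instance.* Each *site* $u\in\Omega$ has 42 cells $(u,k,s)$, one for each colour $k$ and sign $s$. They occupy the points $(42u_1+l,u_2)$, $0\le l<42$. Two cells are *close* if their sites are equal or adjacent. Close cells are at distance at most 83.

For every site $u$, set $e$ and sign $s$, there is a user $(u,e,s)$ of demand $2T$ in cell $(u,\text{colour}(e),s)$. Thus $n=2|E|T^2$.

There is a subcarrier $(a,t)$ for every variable $a$ and every $t\le T$. On it, cell $(u,k,s)$ has *polarity* $s\,h_t(u)$, and user $(u,e,s)$ is *eligible* if $a\in e$. Each cell has at most one eligible user. With $d=|b(i)-y|$ and a small constant $\delta=\delta(\alpha)$, the gains are as follows.

* An eligible user has direct gain 1, gain 3 from the close cells of opposite polarity, and gain $\delta(1+d)^{-\alpha}$ from all other cells.
* An ineligible user has direct gain $\delta^2$ and gain $(1+d)^{-\alpha}$ from all other cells.

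Then (1) holds with $F=\delta^{-2}$. Rounding $(1+d)^{-\alpha}$ to a nearby rational affects nothing below.

By (2), users $i,i'$ of different cells $x,x'$ can share a $\frac12$-feasible pattern only if $G_i^{x'}G_{i'}^{x}<4G_i^xG_{i'}^{x'}$. For small $\delta$ this implies:

$(*)$ If two close cells are active, then they have the same polarity and both serve eligible users.

*Completeness.* On subcarrier $(a,t)$ pick a sign, and serve at power 2 all eligible users in cells of that polarity. For small $\delta$ the interference is at most 1, so this pattern is feasible. If the sign is the value of $a$ in an assignment splitting all sets, every user gets exactly two subcarriers for each $t$, which gives (a). Uniformly random signs meet every demand in expectation, so $\mathrm{OPT}^*<\infty$ for every $E$.

*Soundness.* Take a $\frac12$-feasible allocation with total unserved demand $D$. By $(*)$, site $u$ serves at most $d_a$ users on subcarrier $(a,t)$. Call $(a,t,u)$ *good* if it serves exactly $d_a$. Its active cells then share a polarity $\sigma_{a,t}(u)$, and the users served are $(u,e,\sigma_{a,t}(u)h_t(u))$ for $e\ni a$. On each subcarrier, adjacent good sites have the same polarity.

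The demand of a site is $4T|E|=T\sum_ad_a$. Hence at most $D$ triples are not good. Also, the total rate is at most the total demand, so the absolute differences between rates and demands sum to at most $2D$.

Put $\sigma_{a,t}(u)=1$ on the triples that are not good, and let $f_{e,t}=\sum_{a\in e}\sigma_{a,t}$. Comparing the rates of $(u,e,+1)$ and $(u,e,-1)$ gives the first bound below, and counting changes of polarity gives the second:
$$\sum_{e,u}\Big|\sum_th_t(u)f_{e,t}(u)\Big|=O(D),\qquad \sum_{e,t}\mathrm{TV}(f_{e,t})=O(D+|E|T^2).$$
The last term accounts for the boundary of $\Omega$.

If every assignment leaves at least $\gamma_0|E|$ sets unsplit, then
$$\sum_{e,u}\Big(\sum_tf_{e,t}(u)^2\Big)^{1/2}\ge T^{-1/2}\,\#\{(e,t,u):f_{e,t}(u)\ne0\}\ge\gamma_0|E|T^{5/2}.$$
Summing Lemma 1 over $e$ yields $n\sqrt T=O((\log T)^{3/4}(D+n))$, which is (b). A fixed unsatisfiable family $E$ gives the last assertion. ∎

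## 4 Approximation algorithms for RRAP

Put
$$\Lambda(r)=\frac{\sqrt r\,(\log\log r)^3}{(\log r)^{3/4}}.$$

**Theorem 2.** *Suppose $\mathrm{OPT}^*<\infty$ and $\sum_ir_i\le nr$. For every integer $L\ge1$, a randomized algorithm finds, with probability at least $2/3$, an $\varepsilon$-feasible allocation with power at most $\mathrm{OPT}^*$ and loss $O(\Lambda(r)+r/L)$. Its running time is $2^{O(L^2)}$ times a polynomial in the input size.*

With $L=\lceil\sqrt r\log r\rceil$, the loss is $O(\Lambda(r))$ and the time is polynomial for every fixed $r$. By Theorem 1 this is optimal up to the factor $(\log\log r)^3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 3.** *Suppose $\mathrm{OPT}^*<\infty$ and $r_i\le r$ for all $i$. For fixed $r$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, an $\varepsilon$-feasible allocation with power at most $\mathrm{OPT}^*$ in which every user $i$ has rate at least $r_i-O(\sqrt{r\log r})$.*

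Since $\varepsilon$ is arbitrary, it suffices to produce $4\varepsilon$-feasible allocations.

### 4.1 A local linear program

The powers in a feasible pattern can be arbitrarily large. We first show that a small back-off bounds them, independently of the size of the network. The proof uses the doubling argument known from Wiener's lemma for matrices with off-diagonal decay [16,17].

**Lemma 2.** *There is a constant $P$ such that the nonzero powers of any feasible pattern can be lowered to values in $[1/P,P]$, leaving the pattern $\varepsilon$-feasible.*

*Proof.* On the active cells, feasibility reads $p\ge Ap+u$. Here $A$ has zero diagonal, and by (1), $u_x=\Theta(1)$ and $A_{xy}=\Theta((1+|x-y|)^{-\alpha})$ for $x\neq y$. The vector $p'=\sum_{t\ge0}(1-\varepsilon)^tA^tu$ satisfies $u\le p'\le p$ and $p'\ge(1-\varepsilon)(Ap'+u)$. It remains to bound $p'$.

From $A^tp\le p$ and $p_y\ge A_{yx}p_x$ we get
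$$(A^t)_{xy}\le p_x/p_y=O((1+|x-y|)^\alpha).$$
Fix $0<s<\min(1,\alpha-2)$ and put
$$z_t=\max_x\sum_y(A^t)_{xy},\qquad w_t=1+\max_x\sum_y(A^t)_{xy}(1+|x-y|)^s .$$
Then $w_1=O(1)$, and subadditivity of the weight gives $w_{2t}\le1+2w_tz_t$. Splitting a row at distance $D\ge1$ gives $z_t\le O(D^{\alpha+2})+D^{-s}w_t$. Taking $D=w_t^{1/(\alpha+2+s)}$, we obtain $z_t=O(w_t^{1-\beta})$ with $\beta=s/(\alpha+2+s)$.

Thus $w_{2t}=O(w_t^{2-\beta})$, and so $\log w_{2^k}=O((2-\beta)^k)=o(2^k)$. Hence $(1-\varepsilon)^tz_t\le1/2$ for some constant $t$. As $z_t$ is submultiplicative, $p'=O(1)$. ∎

Round these powers down to integer powers of $1-\varepsilon$. This leaves a constant number of *levels*. Choose a constant $R$ such that, with powers at most $P$, the interference from beyond distance $R$ is at most $\varepsilon$.

Call a pattern *local* if its nonzero powers are levels and it satisfies (2) with factor $(1-\varepsilon)^2$ and with the sum restricted to $|x-y|\le R$. Every feasible pattern becomes local by lowering its powers. Every local pattern is $3\varepsilon$-feasible.

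We now apply shifting [18]. For one of the $L^2$ translates of the partition of $\mathbb Z^2$ into $L\times L$ squares, the cells within distance $R$ of another square have total demand $O(nr/L)$. Keep those cells idle and reset their demands to zero. The squares then decouple.

In each square, let $y_{jp}\ge0$ be the probability that subcarrier $j$ uses the vector $p$ of levels and zeros. Let $z_{jpiq}\ge0$ be the probability that it does so and serves user $i$ with format $q$. This variable exists only if the local inequality holds for $i$ and $q$ under $p$. Solve
$$\begin{aligned}
\min\ &\sum_{j,p}y_{jp}\|p\|_1\\
\text{s.t. }&\sum_py_{jp}=1\quad\forall j,\qquad \sum_{i:b(i)=x}\sum_qz_{jpiq}\le y_{jp}\quad\forall j,p,x,\qquad \sum_{j,p,q}q\,z_{jpiq}=r_i\quad\forall i.
\end{aligned}\tag{3}$$

This program has size $2^{O(L^2)}$ times a polynomial. An optimal time-sharing solution gives a solution of (3), after lowering powers and discarding excess rate. So the values of (3) sum to some $V\le\mathrm{OPT}^*$.

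Draw $p$ in each square, and then a user and format, or none, in each cell. This gives distributions $\pi_j$ on local patterns, with expected rates exactly $r_i$ and expected total power at most $V$.

### 4.2 The algorithm for the average loss

The following theorem is proved in Section 5. It says that the error made by random signs can be nearly cancelled by small corrections that vary slowly in space.

**Theorem 4.** *Let $s\ge r$ and $\delta=r^{-1/10}$. Let $H$ be a real $n\times J$ matrix with $\|H\|_F^2\le ns$ and $\sum_{i:b(i)=x}|H_{ij}|=O(1)$ for all $j,x$. Let $\mathcal S$ be a set of at most $ns$ triples $(j,x,y)$ with $x,y\in\mathbb Z^2$ and $|x-y|\le R$. For $\tau\in\{\pm1\}^J$, let $\Delta(\tau)$ be the minimum of*
$$\sum_i\Big|\sum_jH_{ij}\big(\tau_j-\varphi_j(b(i))\big)\Big|+\sum_{(j,x,y)\in\mathcal S}|\varphi_j(x)-\varphi_j(y)| \tag{4}$$
*over all functions $\varphi_j:\mathbb Z^2\to[-\delta,\delta]$. For uniform $\tau$, we have $\mathbb E\,\Delta(\tau)=O\big(n\sqrt{s/r}\,\Lambda(r)\big)$.*

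Minimizing (4) is a linear program. The algorithm has four steps. Step 2 follows the halving scheme of [19], and Step 3 uses the correlated sampling of [20].

1. **Sample.** Solve (3) and put $h=\lceil2\log_2\log r\rceil$. For each subcarrier $j$, draw a list of $2^h$ independent patterns from $\pi_j$. Different entries count as different patterns.

2. **Halve.** For $t=h,\dots,1$, pair consecutive entries of each list. Each pair $e=(Y_e^+,Y_e^-)$ gives a column $H^t_{ie}=v_i(Y_e^+)-v_i(Y_e^-)$. Let $\mathcal S^t$ contain $(e,x,y)$ whenever $|x-y|\le R$ and a member of $e$ is active at $x$ or $y$. Draw uniform signs $\tau^t$, compute a minimizer $\varphi^t$ of (4), and negate both with probability $1/2$. From each pair keep the member with sign $\tau^t_e$.

3. **Choose.** Let $\pi_j^t$ be uniform on the list of length $2^t$. Let $\sigma^t_{j,x}$ put mass $\mp2^{-t}\varphi^t_e(x)$ on $Y_e^\pm$, for every pair $e$ of that list. Then
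$$\pi_{j,x}=(1-h\delta)\pi^0_j+\sum_{t=1}^h\big(\delta\pi^t_j+\sigma^t_{j,x}\big)$$
is a probability distribution. Independently for each $j$, generate a sequence of proposals $(Y,U)$, with $Y$ uniform on the initial list and $U$ uniform on $[0,1]$. Cell $x$ chooses the first $Y$ with $U\le\pi_{j,x}(Y)$ and does what $Y$ prescribes at $x$.

4. **Silence.** On each subcarrier, simultaneously switch off every active cell that lies within distance $R$ of an active cell with a different choice.

*Proof of Theorem 2.* After Step 4, an active cell receives no more interference from within distance $R$ than in its chosen pattern. So the resulting patterns are local.

Let $v^t$ be the vector of expected rates under the distributions $\pi_j^t$. The signs are independent of the patterns, so every list is an independent sample from $\pi_j$. Hence
$$\mathbb E\sum_i|v_i^t-r_i|=O\big(n\sqrt{r/2^t}\big). \tag{5}$$
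Both $\|H^t\|_F^2$ and $|\mathcal S^t|$ have expectation $O(2^tnr)$. Let $\Delta^t$ be the minimum of (4) in round $t$. Apply Theorem 4 conditionally on the lists, with the least admissible $s$. Jensen's inequality gives
$$\sum_t2^{-t}\,\mathbb E\Delta^t=O(n\Lambda(r)). \tag{6}$$

We have $v^{t-1}-v^t=2^{-t}H^t\tau^t$. Given Steps 1 and 2, the expected rate of user $i$ after Step 3 is therefore
$$v_i^h+\sum_t2^{-t}\sum_eH^t_{ie}\big(\tau^t_e-\varphi^t_e(b(i))\big)+\delta\sum_t(v^t_i-v^0_i).$$
By (5) and (6), the expected $\ell_1$ distance of this vector from the demands is $O(n\Lambda(r))$.

Since $0\le\pi_{j,x}-(1-h\delta)\pi^0_j\le2\delta\sum_t\pi^t_j$ and $\pi_j^0$ is a point mass, the conditional variance of that rate is $O(\delta\sum_t(v_i^t+v_i^0))$. So the sampling in Step 3 adds $O(n\sqrt{h\delta r})=O(n\Lambda(r))$ to the expected unserved demand.

Suppose two cells $x,y$ conflict in Step 4. The first proposal accepted by either of them was then accepted by exactly one, and its pattern is active at $x$ or $y$. This has probability at most
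$$\sum_{Y\text{ active at }x\text{ or }y}|\pi_{j,x}(Y)-\pi_{j,y}(Y)| .$$
Summed over $j,x,y$, this is at most $2\sum_t2^{-t}\Delta^t$. By (6), and counting the demands reset to zero, the expected loss is $O(\Lambda(r)+r/L)$.

Each $\varphi^t$ has mean zero given the lists, so the expected power is at most $V$. By Markov's inequality, with probability at least $\varepsilon/2$ the power is at most $V/(1-\varepsilon)$ and the loss is at most $2/\varepsilon$ times its expectation. Repeat $O(1/\varepsilon)$ times and keep the run of least loss among those within the power bound. Multiplying all powers by $1-\varepsilon$ gives a $4\varepsilon$-feasible allocation of power at most $V$. ∎

### 4.3 The algorithm for individual users

*Proof of Theorem 3.* Solve (3) with $L=r$ for all $r^2$ translates. Write each solution as distributions on the local patterns of its square, of which there are polynomially many.

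We first round the probabilities to multiples of $r^{-2}$. By [21], given sets covering each element at most $d$ times, a fractional matroid base can be efficiently rounded to a base of no greater cost, changing the weight of each set by $O(d)$. Apply this to the fractional parts of $r^2$ times the probabilities. The matroid is the partition matroid of the subcarriers, there is one set for each user and format, and $d=r^2$. Each rate changes by $O(1)$.

A user is discarded in an $O(1/r)$ fraction of the translates. Combining squares and translates therefore gives a list of $r^4$ local patterns per subcarrier, with average rates $r_i\pm O(1)$ and average total power $V'\le\mathrm{OPT}^*$. Each user appears on $O(r^5)$ subcarriers.

For each subcarrier, give every lattice point near the network an independent random priority and list index. A cell takes the index of the highest-priority point within distance $r$. Then apply Step 4. With probability $1-O(1/r)$, independently of the indices, all cells within distance $R$ of a given cell use the same point.

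The rate of user $i$ is thus a sum of independent bounded terms with mean $r_i\pm O(1)$. By Chernoff's bound it falls below $r_i-C\sqrt{r\log r}$ with probability at most $r^{-20}$, for a suitable constant $C$. This bad event shares variables with $O(r^5\cdot r^2\cdot r^4)$ others. So the Moser–Tardos algorithm [22] avoids all bad events in expected polynomial time.

By [23], an event sharing variables with $k$ bad events has its probability multiplied by at most $(1-2r^{-20})^{-k}$. The choice made by one cell on one subcarrier has $k=O(r^6)$. So the expected power is at most $(1+o(1))V'$. Markov's inequality, repetition and scaling finish the proof as before. ∎

## 5 Analysis of the rounding step

We prove Theorem 4. The error can be cancelled tile by tile at any one scale. We share this work among $K$ scales of thin, slanted tiles, weighted so that the gradients telescope. The slanted shapes come from the lower bound for grid matching [10] (see also [11, Section 2.2]). The weights are Riesz products, as in Halász's method in discrepancy theory [24].

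Let $K$ be the largest power of two with $K^{5K}\le r^{1/10}$, so that $K=\Theta(\log r/\log\log r)$. Let $g$ be a standard Gaussian vector in $\mathbb R^{J+n}$. We construct functions $\varphi_j:\mathbb R^2\to\mathbb R$, depending on $g$, such that
$$\mathbb E\sum_j\sum_{x\in\mathbb Z^2}\varphi_j(x)^2=O(nr^{1/10}), \tag{7}$$
$$\mathbb E\sum_i\Big|\sum_jH_{ij}\big(g_j-\varphi_j(b(i))\big)\Big|=O(n\sqrt s/K), \tag{8}$$
$$\mathbb E\sum_{(j,x,y)\in\mathcal S}|\varphi_j(x)-\varphi_j(y)|=O(n\sqrt s\,K^{-3/4}\log^2K). \tag{9}$$

These imply the theorem. Put $\tau_j=\operatorname{sign}g_j$ and replace $\varphi$ by $\sqrt{\pi/2}\,\mathbb E[\varphi\mid\tau]$. By Jensen's inequality the three bounds hold with $\tau$ in place of $g$. Clipping to $[-\delta,\delta]$ does not increase (9). It changes each value by at most $\varphi_j(x)^2/\delta$, so by (7) it adds $O(nr^{1/5})$ to (8).

### 5.1 Local projections

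Put $\mu=s/K^2$ and $\tilde H=[H\ \ \sqrt\mu\,I]$. For $B\subseteq\mathbb R^2$, let $H_B$ consist of the $n_B$ rows of $H$ with $b(i)\in B$. Let $\Pi_B$ be the orthogonal projection onto the span of the corresponding rows of $\tilde H$. For $j\le J$ put
$$a_j(B)=\langle\Pi_Be_j,g\rangle,\qquad \ell_j(B)=\|\Pi_Be_j\|^2=h_j^\top\Gamma_B^{-1}h_j,$$
where $h_j$ is column $j$ of $H_B$ and $\Gamma_B=H_BH_B^\top+\mu I$.

We have $\sum_j\ell_j(B)\le n_B$. If $B'\subseteq B$, then $\operatorname{Cov}(a_j(B'),a_j(B))=\ell_j(B')$. If $b(i)\in B$, then row $i$ of $\tilde H$ is orthogonal to $g-\Pi_Bg$, whence
$$\Big\|\sum_jH_{ij}\big(g_j-a_j(B)\big)\Big\|_{L^2}\le\sqrt\mu . \tag{10}$$

**Lemma 3.** *Let $\mathcal P_1,\dots,\mathcal P_K$ be successively finer partitions of the plane. For each $j$, let $\mathcal F_j$ be a family of disjoint blocks taken from any of these partitions. Then $\sum_j\sum_{B\in\mathcal F_j}\ell_j(B)=O(n\log^3K)$.*

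*Proof.* Let $\Phi_k=\sum_{B\in\mathcal P_k}\log\det(\Gamma_B/\mu)$. By the AM–GM inequality, $0\le\Phi_k\le n\log(1+K^2)$.

We chain dyadically, as in the Rademacher–Menshov inequality. For $k<K$, let $k^+$ be $k$ plus the largest power of two dividing $k$. For $B\in\mathcal P_k$ define
$$d_j(B)=\Big|\ell_j(B)^{1/2}-\Big(\sum_{B'\in\mathcal P_{k^+},\,B'\subseteq B}\ell_j(B')\Big)^{1/2}\Big|.$$
At level $K$ put $d_j(B)=\ell_j(B)^{1/2}$. Blocks of different levels are counted separately.

Fix $B\in\mathcal P_k$ with $k<K$. Let $\Gamma'$ be the block-diagonal part of $\Gamma=\Gamma_B$ determined by $\mathcal P_{k^+}$. Put $W=\Gamma^{1/2}\Gamma'^{-1}\Gamma^{1/2}$ and $u_j=\Gamma^{-1/2}h_j$. Then $d_j(B)\le\|(I-W^{1/2})u_j\|$, $\sum_ju_ju_j^\top\preceq I$ and $\operatorname{tr}W=n_B$. Since $(1-\sqrt t)^2\le t-1-\log t$,
$$\sum_jd_j(B)^2\le\operatorname{tr}\big[(I-W^{1/2})^2\big]\le-\log\det W=\log\det\Gamma'-\log\det\Gamma .$$

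So level $k<K$ contributes at most $\Phi_{k^+}-\Phi_k$ to $\sum_{j,B}d_j(B)^2$, and level $K$ contributes at most $n$. The same computation for consecutive levels shows that $\Phi_k$ is nondecreasing. Intervals $[k,k^+)$ of equal length are disjoint, so $\sum_{j,B}d_j(B)^2=O(n\log^2K)$.

The chain $k,k^+,k^{++},\dots$ reaches $K$ in at most $\log_2K$ steps. Minkowski's inequality along this chain, followed by Cauchy–Schwarz, gives
$$\ell_j(B)\le(1+\log_2K)\sum_{B'\subseteq B}d_j(B')^2 .$$
Sum this over $B\in\mathcal F_j$ and over $j$. ∎

### 5.2 The corrections

Let $z=(z_1,\dots,z_K)$ be linear functions of $g$. The *Wick product* ${:}\prod_{k\in S}z_k{:}$ is the coefficient of $\prod_{k\in S}t_k$ in $\exp(\langle t,z\rangle-\frac12\operatorname{Var}\langle t,z\rangle)$. Extend this linearly to multilinear polynomials $f(z)$. We use two standard facts [25].

* **(W1)** If $\operatorname{Cov}z\preceq2I$ and $\zeta\sim N(0,2I)$, then $\|{:}f(z){:}\|_{L^p}\le\|f(\zeta)\|_{L^p}$ for $p\ge1$. Indeed, write $\zeta$ as $z$ plus an independent Gaussian vector. The generating function shows that ${:}f(z){:}=\mathbb E[f(\zeta)\mid g]$.
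* **(W2)** The map $u_1\otimes\dots\otimes u_d\mapsto{:}\prod_k\langle u_k,g\rangle{:}$ extends to a linear map into $L^2$ of norm at most $\sqrt{d!}$.

*Random tiles.* Put $\theta=K^{-1/2}$ and $w_k=K^{2(K+1-k)}$. Let $\omega$, independent of $g$, consist of independent uniform signs $\xi_1,\dots,\xi_K$ and shifts $U_1,\dots,U_{K+1}\in[0,1)^2$. For $k\le K+1$ define
$$\nu_k=\big(\theta(\xi_1+\dots+\xi_{k-1}),\,1\big),\qquad T_k(x)=\frac{(\theta x_1,\ \langle\nu_k,x\rangle)}{w_k}+U_k .$$
The *tiles* of level $k$ are the preimages under $T_k$ of the half-open unit squares of the integer grid. Each has area $A_k=w_k^2/\theta$ and contains at most $4A_k$ points of any translate of $\mathbb Z^2$. Let $B_k(x)$ be the tile containing $x$. The image under $T_k$ of a tile of level $k+1$ has diameter at most $2/K^2$ in the maximum norm.

A tile is *regular* if it has level 1 or lies inside a regular tile of the preceding level. Since $T_k(x)$ is uniform modulo 1, the tile $B_k(x)$ is irregular with probability at most $8/K$.

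*Weights.* Let $\chi(u)=4\sin^2(\pi u_1)\sin^2(\pi u_2)$, which has mean 1. Let $\gamma=c_1/\sqrt{\log K}$, where $c_1$ is a small absolute constant. For a point $x$ put
$$c_k=\gamma\,(\partial_2\chi+\xi_k\partial_1\chi)\big(T_k(\text{centre of }B_{k+1}(x))\big).$$

Let $B$ be a regular tile of level $k\le K$ with $\ell_j(B)>0$. Its *class* for $j$ is the number $\eta\in2^{\mathbb Z}$ with $\eta/2<(\ell_j(B)/A_k)^{1/2}\le\eta$. Given $j,x,\eta,\omega$, set
$$z_k=\begin{cases}\dfrac{a_j(B_k(x))}{\eta\sqrt{A_k}}&\text{if $B_k(x)$ is regular of class $\eta$,}\\[2mm] 0&\text{otherwise,}\end{cases}\qquad\quad\rho_k=\prod_{l<k}(1+c_lz_l).$$

By nesting, $|\operatorname{Cov}(z_k,z_l)|\le K^{-2|k-l|}$, so (W1) applies. For small $c_1$, the Gaussian tail bound gives $\mathbb E|1+c_l\zeta_l|\le1+1/K$, and also $|c_l|\le1$. Hence, with norms taken over $g$,
$$\|{:}\rho_k{:}\|_{L^1}=O(1),\qquad\|{:}\rho_kz_k{:}\|_{L^1}=O(1),\qquad\|{:}\rho_kz_k{:}\|_{L^2}^2\le3^K. \tag{11}$$

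The corrections are
$$\varphi_j(x)=\mathbb E_\omega\,\frac1K\sum_{k=1}^K\chi(T_kx)\sum_\eta\eta\sqrt{A_k}\ {:}\rho_kz_k{:}\ . \tag{12}$$
For each $k$, at most one $\eta$ contributes. The inner sum is constant on each tile of level $k$, and $\chi$ and $\nabla\chi$ vanish on the lines of the integer grid. Only finitely many projections and classes occur as $\omega$ varies. So $\varphi_j$ is continuously differentiable, and we may differentiate under $\mathbb E_\omega$.

### 5.3 The three estimates

*Proof of (7).* By (11) and convexity,
$$\mathbb E\varphi_j(x)^2\le O(3^K)\,\mathbb E_\omega\frac1K\sum_k\ell_j(B_k(x)).$$
Summing over $j$ and $x$ gives $O(3^KA_1n)$. As $A_1=K^{4K+1/2}$, this is $O(nK^{5K})$. ∎

*Proof of (8).* Fix $i$, $k$ and $\omega$. Put $x=b(i)$ and $B_l=B_l(x)$, and suppose $B_k$ is regular. Expanding $\rho_k$ gives
$$\sum_jH_{ij}\sum_\eta\eta\sqrt{A_k}\,{:}\rho_kz_k{:}=\sum_jH_{ij}a_j(B_k)+\sum_{\emptyset\ne S\subseteq\{1,\dots,k-1\}}D_S,$$
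where
$$D_S=\sum_jH_{ij}\,{:}a_j(B_k)\prod_{l\in S}c_lz_l{:}\ .$$
In the $j$th term, $\eta$ is the class of $B_k$ for $j$. Terms with $\ell_j(B_k)=0$ vanish.

Let $\min S=k-t$. Isolating the coarsest factor, $D_S$ is the image under (W2) of a tensor $\sum_j\Pi_{B_{k-t}}e_j\otimes\Xi_j$ with
$$\|\Xi_j\|\le|H_{ij}|\,\frac{\eta\sqrt{A_k}}{\eta\sqrt{A_{k-t}}}=|H_{ij}|K^{-2t}.$$
This tensor is an orthogonal projection of $\sum_je_j\otimes\Xi_j$. So its norm is at most $\|H_i\|K^{-2t}$, where $H_i$ is row $i$ of $H$. Its degree is at most $t+1\le K$, so that $(t+1)!\le K^t$. There are $2^{t-1}$ such sets $S$. Thus
$$\sum_S\|D_S\|_{L^2}\le\|H_i\|\sum_{t\ge1}2^tK^{t/2}K^{-2t}=O(\|H_i\|/K).$$

Now use (10), the identity $\mathbb E_\omega\chi(T_kx)=1$, and the bound $8/K$ on the probability that $B_k$ is irregular. They show that the $i$th error in (8) has $L^2$ norm $O(\sqrt\mu+\|H_i\|/K)$. Since $\sum_i\|H_i\|\le n\sqrt s$, this proves (8). ∎

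*Proof of (9).* Fix $j$ and $x\in\mathbb R^2$. Put $\kappa_k=\partial_2\chi(T_kx)$, $\kappa_k'=\partial_1\chi(T_kx)$ and $\mathbf e=(1,0)$. As $\sqrt{A_k}/w_k=K^{1/4}$, differentiating (12) gives
$$\nabla\varphi_j(x)=K^{-3/4}\sum_\eta\eta\ \mathbb E_\omega\sum_k(\kappa_k\nu_k+\theta\kappa'_k\mathbf e)\,{:}\rho_kz_k{:}\ . \tag{13}$$

We have $\nu_{k+1}=\nu_k+\theta\xi_k\mathbf e$ and $\|\nu_{k+1}\|\le2\sqrt K$. By the diameter bound, $c_k=\gamma(\kappa_k+\xi_k\kappa'_k)+O(K^{-2})$. Therefore
$$\rho_{k+1}\nu_{k+1}-\rho_k\nu_k=\theta\xi_k\rho_k\mathbf e+c_k\nu_{k+1}\,\rho_kz_k,$$
$$c_k\nu_{k+1}=\gamma(\kappa_k\nu_k+\theta\kappa'_k\mathbf e)+\gamma\xi_k(\kappa'_k\nu_k+\theta\kappa_k\mathbf e)+O(K^{-3/2}).$$

Apply the Wick map to the first identity, average over $\omega$ and sum over $k$. None of $\rho_k,z_k,\nu_k,\kappa_k,\kappa_k'$ depends on $\xi_k$, so the terms with an explicit factor $\xi_k$ average to zero. The left side telescopes, and $\mathbb E_\omega\nu_{K+1}=\nu_1$. Hence (13) becomes
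$$\nabla\varphi_j(x)=\frac{K^{-3/4}}{\gamma}\,\mathbb E_\omega\sum_\eta\eta\Big[({:}\rho_{K+1}{:}-1)\,\nu_{K+1}+\sum_kO(K^{-3/2})\,{:}\rho_kz_k{:}\Big],$$
where the error coefficients do not depend on $g$.

Let $\lambda_j(x)$ be the maximum of $(\ell_j(B_k(x))/A_k)^{1/2}$ over the regular tiles $B_k(x)$ with $k\le K$. The bracket vanishes for $\eta>2\lambda_j(x)$, since all $z_k$ are then zero. Otherwise its $L^1$ norm is $O(\|\nu_{K+1}\|)$ by (11). Summing the geometric series in $\eta$,
$$\mathbb E\|\nabla\varphi_j(x)\|\le O\big(K^{-3/4}\sqrt{\log K}\big)\ \mathbb E_\omega\big[\|\nu_{K+1}\|\,\lambda_j(x)\big]. \tag{14}$$

Fix $\omega$, a translate $Z$ of $\mathbb Z^2$, and $u>0$. Regular tiles of level $k$ are blocks of the common refinement of the first $k$ tilings. Apply Lemma 3 to the maximal regular tiles $B$ with $\ell_j(B)>u^2\operatorname{area}(B)$. It shows that $\lambda_j(x)>u$ for only $O(n\log^3K/u^2)$ pairs $(j,x)$ with $x\in Z$. So the sum of $\lambda_j(x)$ over any set of at most $ns$ such pairs is at most
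$$\int_0^\infty\min\{ns,\ O(n\log^3K/u^2)\}\,du=O(n\sqrt s\,\log^{3/2}K). \tag{15}$$

Finally, split $\mathcal S$ into $O(1)$ groups according to $d=y-x$, and use
$$|\varphi_j(y)-\varphi_j(x)|\le\|d\|\int_0^1\|\nabla\varphi_j(x+td)\|\,dt .$$
Apply (14), and then (15) with $Z=\mathbb Z^2+td$. Since $\mathbb E_\omega\|\nu_{K+1}\|^2=1+\theta^2K=2$, we obtain (9). This completes the proof of Theorem 4. ∎

## 6 Conclusions

In hexagonal networks with bounded fading, the worst-case loss of efficient allocation at optimal power is $\sqrt r/(\log r)^{3/4+o(1)}$ per user, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It does not grow with the network. The same expression is, unconditionally, the worst-case loss in passing from time-sharing to an actual allocation.

The algorithms need a fixed SIR back-off, and the lower bound allows one of 3 dB. The lower bound on the gains in (1) is used only in Lemma 2. If there is a fixed peak power per subcarrier, that lemma is unnecessary, and Theorems 2 and 3 also cover arbitrarily deep fades.

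The constants are large, and we make no claim about running times at the scale of a radio frame. It remains open whether the $\log\log r$ factors can be removed, and which power of $\log r$ is correct for the worst-served user.
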